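\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\SA}{\Scal\times\Acal}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\ones}{\bm{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RL}{\mathsf{RL}}
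\newcommand{\SubOpt}{\mathsf{SubOpt}}
\newcommand{\rE}{r^{\mathsf{E}}}
\newcommand{\muE}{\mu^{\mathsf{E}}}
\newcommand{\rhat}{\hat r}
\newcommand{\epshat}{\hat\varepsilon}
\newcommand{\hb}{\bar h}
\newcommand{\numin}{\nu_{\min}}
\newcommand{\pimin}{\pi_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Reward Transferability\\
in Regularized Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward learned by inverse reinforcement learning (IRL) is transferable if optimizing it under a new transition law still gives nearly optimal behavior for the true reward. \citet{sk24} proved that, in a regularized Markov decision process, a reward under which two experts are nearly optimal transfers to every transition law, with an error governed by the second principal angle between the experts' environments. Their proof combines an identifiability theorem, conjugate duality on a quotient space, and a constrained maximization over four vectors and four scalars. In this work, we prove the same theorem, with the same assumptions and the same constant, from two elementary facts: 1) a derivative vanishes at an interior maximum, and 2) angles satisfy the triangle inequality. The argument also gives their single-expert theorem, and it shows that a transfer error linear in the experts' suboptimality requires no bound on the learned reward.
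\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) seeks a reward that explains the behavior of an expert \citep{ng00}. One reason to learn a reward is that it can be optimized again when the dynamics change. However, behavior in a single environment says nothing about the potential shaping component of the reward \citep{ng99}, and this component may matter elsewhere. Two experts acting under different dynamics can remove the ambiguity, provided that their policies are known exactly \citep{cao21,rolland22}.

\citet[Theorem~3.10]{sk24} made this quantitative. If both experts are $\epshat$-optimal for the learned reward, then optimizing that reward under any transition law loses at most
\[
\frac{\epshat}{\eta\,\sigma_\Rcal\sin^2(\theta_2/2)}.
\]
Here, $\eta$ and $\sigma_\Rcal$ are curvature constants, and $\theta_2$ is the second principal angle between the experts' potential shaping subspaces. The bound is a product of three simple factors, which suggests the question: \emph{Can each factor be obtained from a single elementary inequality?}

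We show that it can. The reward error, modulo constants, makes an angle of at least $\theta_2/2$ with one of the two shaping subspaces. The corresponding expert can therefore improve its learned return by a small deviation. The formula for the gain from this deviation also bounds, when estimated from the other side, the loss in the new environment.

\paragraph{Contributions}
\begin{itemize}
\item We give a short proof of the two-expert theorem at full strength, including the existence of $\sigma_\Rcal>0$ (Theorem~\ref{thm:global}). It consists of Lemmas~\ref{lem:parabolas} and~\ref{lem:angle} and one chain of inequalities. It uses no convex conjugates, no subdifferentials, and no earlier result on IRL.
\item In a few more lines, we remove the bound on the learned reward (Theorem~\ref{thm:unbounded}) and recover the single-expert theorem (Theorem~\ref{thm:local}).
\item For the Shannon and Tsallis entropies, we check that the shorter proof improves the earlier explicit values of $\sigma_\Rcal$ (Proposition~\ref{prop:explicit}).
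\end{itemize}

\section{Background}
We work in the setting of \citet{sk24} and keep their notation.

\paragraph{Notation}
All norms are Euclidean. We write $\Pi_\Vcal$ for the orthogonal projection onto a subspace $\Vcal$, so that $\dist(x,\Vcal)=\norm{\Pi_{\Vcal^\perp}x}$. The probability simplex over a finite set $\mathcal Z$ is $\Delta_{\mathcal Z}$. Inequalities between a vector and a number are entrywise.

\paragraph{Regularized MDPs}
Fix finite sets of states $\Scal$ and actions $\Acal$, each with at least two elements, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. For a transition law $P\in\Delta_\Scal^{\SA}$ and $v\in\R^\Scal$, put $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $(Ev)(s,a)=v(s)$. The normalized discounted occupancy measures of Markov policies form the polytope \citep{puterman}
\begin{equation}\label{eq:flow}
\Mcal=\{\mu\geq0:(E-\gamma P)^\top\mu=(1-\gamma)\nu_0\}\subseteq\Delta_{\SA}.
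\end{equation}
A measure $\mu$ has state marginal $\nu(s)=\sum_a\mu(s,a)$ and policy $\pi^\mu_s=\mu(s,\cdot)/\nu(s)$. The regularizer is a strictly convex function $h:\Xcal\to\R$, where $\Xcal\subseteq\R^\Acal$ is closed and convex and $\relint\Delta_\Acal\subseteq\interior\Xcal$. The objective for a reward $r\in\R^{\SA}$ is
\[
J(r,\mu)=\ip{r}{\mu}-\hb(\mu),\qquad \hb(\mu)=\sum_s\nu(s)\,h(\pi^\mu_s).
\]
We denote its unique maximizer over $\Mcal$ \citep{geist19} by $\RL(r)$, and we set
\[
\SubOpt(r,\mu)=J(r,\RL(r))-J(r,\mu).
\]
A subscript $P$ indicates the transition law when necessary.

\begin{assumption}[Steep regularization]\label{ass:steep}
The function $h$ is differentiable on $\interior\Xcal$, and $\norm{\nabla h}\to\infty$ along every sequence in $\interior\Xcal$ whose limit lies on the relative boundary of $\Delta_\Acal$.
\end{assumption}

\begin{assumption}[Exploration]\label{ass:explore}
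There is $\numin>0$ such that $\nu\geq\numin$ for all $\mu\in\Mcal$.
\end{assumption}

We need these two assumptions for their familiar consequence
\begin{equation}\label{eq:positive}
\RL(r)>0\quad\text{for every } r\in\R^{\SA}.
\end{equation}
\citet{sk24} use this as a background fact. For completeness, we prove it in Appendix~\ref{app:positive}.

\paragraph{Reward equivalence}
The potential shaping subspace is $\Ucal=\im(E-\gamma P)$. It has dimension $|\Scal|$ and contains the line $\ones$ of constant rewards. By \eqref{eq:flow}, for $\mu\in\Mcal$ we have
\begin{equation}\label{eq:feasible}
\mu+w\in\Mcal\quad\Longleftrightarrow\quad w\in\Ucal^\perp\ \text{ and }\ \mu+w\geq0.
\end{equation}
In particular, every positive $\mu\in\Mcal$ lies in $\relint\Mcal$. By the chain rule, $\hb$ is differentiable at such points.

\section{Transferability}
We first state the problem and describe the existing proof. We then give the new one.

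\subsection{Problem formulation}
Let $\Rcal\subseteq\R^{\SA}$ be a compact reward class of diameter $D$. There are $K$ experts $\muE_{P^k}=\RL_{P^k}(\rE)$, who share a reward $\rE\in\Rcal$ and act under transition laws $P^0,\dots,P^{K-1}$. The learner has found a reward $\rhat\in\Rcal$ with
\begin{equation}\label{eq:fit}
\SubOpt_{P^k}(\rhat,\muE_{P^k})\leq\epshat,\qquad k=0,\dots,K-1.
\end{equation}

\begin{definition}[$\varepsilon$-transferability; \citealp{sk24}]
The reward $\rhat$ is $\varepsilon$-transferable to a transition law $P$ if $\SubOpt_P(\rE,\RL_P(\rhat))\leq\varepsilon$.
\end{definition}

The task is to bound $\varepsilon$ in terms of $\epshat$. Since the bound is to be uniform in $P$, the assumptions are understood to hold for every transition law, with a common constant $\eta$ in Assumption~\ref{ass:regular} below. For a particular target $P$, we use them only for $P$ and the experts' laws.

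\subsection{Related work}
For $\epshat=0$, one regularized expert determines the reward up to potential shaping \citep{cao21,sk23}. Two experts determine it up to a constant when $\Ucal_{P^0}\cap\Ucal_{P^1}=\ones$ \citep{cao21,rolland22}. The theorem for $\epshat>0$ is due to \citet{sk24}, and we know of no proof other than theirs. More recently, \citet{sk26} obtained fast statistical rates for IRL, and \citet{villin26} obtained transfer guarantees for actively chosen environments. Both works use pseudo-self-concordance of the entropy-regularized value in finite-horizon problems, so they do not cover the general regularizers considered here.

\paragraph{The existing proof}
Table~\ref{tab:compare} lists the steps of the proof of \citet{sk24} and what replaces them here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{sk24}.}\label{tab:compare}
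\medskip
\begin{tabular}{@{}p{0.14\linewidth}p{0.51\linewidth}p{0.28\linewidth}@{}}
\toprule
Step & Existing proof & This paper\\
\midrule
Optimality & Identifiability theorem of \citet{sk23}, conjugate $f^*$ of the constrained regularizer, and duality of Bregman divergences (Appendix~B, Proposition~3.4, Lemma~3.6) & One derivative vanishes, which gives \eqref{eq:gain}\\
\addlinespace
Factor $\eta$ & Duality theorem for strong convexity and smoothness (Proposition~D.7a) & One substitution in \eqref{eq:gain}\\
\addlinespace
Factor $\sigma_\Rcal$ & Local strong convexity of $f^*$ on a quotient space (Proposition~D.7b) & Compactness and a second substitution in \eqref{eq:gain}\\
\addlinespace
Angle & Constrained maximization over four vectors and four scalars, solved by a linear system, a monotonicity argument, and an eight-step evaluation (Lemma~F.1) & Triangle inequality for angles\\
\bottomrule
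\end{tabular}
\end{table}

\paragraph{Borrowed ideas}
The division into two curvature estimates and an angle estimate is theirs, and identity \eqref{eq:gain} is equivalent to their Proposition~3.4. The trial point in Lemma~\ref{lem:parabolas}b) also occurs inside their dual argument, which follows \citet{goebel08}. Lemma~\ref{lem:parabolas}a) is the textbook computation behind the duality of strong convexity and smoothness \citep[Proposition~12.60]{rw}. The inequality in Lemma~\ref{lem:angle} is a quantitative form of the linear regularity of two subspaces \citep{bb96}. It can also be derived from the formula $\norm{\Pi+\Pi'}=1+\norm{\Pi\Pi'}$ for the operator norm of a sum of nonzero orthogonal projections \citep[see][]{fujii03}. None of these results is invoked below.

\subsection{Theoretical insights}
Let $D_{\hb}(\mu',\mu)=\hb(\mu')-\hb(\mu)-\ip{\nabla\hb(\mu)}{\mu'-\mu}$ be the first-order Taylor remainder of $\hb$. The last assumption of \citet{sk24} controls it from both sides.

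\begin{assumption}[Regularity]\label{ass:regular}\leavevmode
\begin{enumerate}[a)]
\item There is $\eta>0$ such that $D_{\hb}(\mu',\mu)\geq\frac\eta2\norm{\mu'-\mu}^2$ for all $\mu,\mu'\in\Mcal$ with $\mu>0$.
\item The gradient $\nabla\hb$ is Lipschitz on each closed convex subset of $\relint\Mcal$.
\end{enumerate}
\end{assumption}

\paragraph{Gain from a deviation}
Let $\mu=\RL(r)$ and $\mu+w\in\Mcal$. By \eqref{eq:positive} and \eqref{eq:feasible}, the point $\mu+tw$ lies in $\Mcal$ for small $t$ of either sign. The derivative of $J(r,\mu+tw)$ therefore vanishes at $t=0$, that is, $\ip{\nabla\hb(\mu)}{w}=\ip{r}{w}$. Hence, for every reward $r'$,
\begin{equation}\label{eq:gain}
J(r',\mu+w)-J(r',\mu)=\ip{r'-r}{w}-D_{\hb}(\mu+w,\mu).
\end{equation}
The maximum of the left-hand side over feasible $w$ is $\SubOpt(r',\mu)$. The best $w$ thus gives an upper bound on the suboptimality, and any feasible $w$ gives a lower bound.

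\begin{lemma}\label{lem:parabolas}
Fix a transition law satisfying Assumptions~\ref{ass:steep}, \ref{ass:explore}, and~\ref{ass:regular}. There are $\rho,L>0$ such that the following holds for all $r,r'\in\R^{\SA}$, where $\delta=\dist(r'-r,\Ucal)$.
\begin{enumerate}[a)]
\item If $z=\norm{\RL(r')-\RL(r)}$, then $\SubOpt(r',\RL(r))\leq\delta z-\frac\eta2z^2\leq\frac{\delta^2}{2\eta}$.
\item If $r\in\Rcal$ and $0\leq t\leq\rho$, then $\SubOpt(r',\RL(r))\geq\delta t-\frac L2t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=\RL(r)$ and $y=\Pi_{\Ucal^\perp}(r'-r)$. Then $\norm y=\delta$, and $\ip{r'-r}{w}=\ip{y}{w}$ for $w\in\Ucal^\perp$.

\emph{Part a):} Take $w=\RL(r')-\mu$ in \eqref{eq:gain}. The linear term is at most $\delta z$, and the remainder is at least $\eta z^2/2$. The resulting parabola in $z$ has maximum $\delta^2/(2\eta)$.

\emph{Part b):} As suboptimality is nonnegative, a) gives $z\leq2\delta/\eta$, so $\RL$ is continuous. By \eqref{eq:positive} and compactness, there is $\rho>0$ with $\RL\geq2\rho$ on $\Rcal$. Let $L>0$ be a Lipschitz constant of $\nabla\hb$ on the polytope $\Kcal=\{\mu'\in\Mcal:\mu'\geq\rho\}\subset\relint\Mcal$. The claim is trivial for $\delta=0$, so take $w=ty/\delta$ in \eqref{eq:gain}. By \eqref{eq:feasible}, both $\mu$ and $\mu+w$ lie in $\Kcal$. The linear term equals $\delta t$, and the remainder is
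\[
\int_0^1\ip{\nabla\hb(\mu+\xi w)-\nabla\hb(\mu)}{w}\,d\xi\leq\frac L2t^2.\qedhere
\]
\end{proof}

\paragraph{The constant $\sigma_\Rcal$}
From now on, $\rho$ is the smallest and $L$ the largest of these constants over the experts' laws. As in \citet[Lemma~3.6]{sk24}, $\sigma_\Rcal$ denotes a positive number such that
\begin{equation}\label{eq:sigma}
\SubOpt_{P^k}(r',\RL_{P^k}(r))\geq\frac{\sigma_\Rcal}{2}\dist(r'-r,\Ucal_{P^k})^2\quad\text{for all $r,r'\in\Rcal$ and all $k$}.
\end{equation}
One such number is
\begin{equation}\label{eq:sigmavalue}
\sigma_\Rcal=\frac{1}{\max\{L,\,D/\rho\}}.
\end{equation}
Indeed, $t=\sigma_\Rcal\delta\leq\sigma_\Rcal D\leq\rho$ is allowed in Lemma~\ref{lem:parabolas}b), and $Lt\leq\delta$ gives $\delta t-Lt^2/2\geq\sigma_\Rcal\delta^2/2$. Our results hold for \emph{every} $\sigma_\Rcal$ satisfying \eqref{eq:sigma}, and in particular for the one in the original theorem.

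\subsection{Sufficient conditions for transferability}
The principal angles between two transition laws are those between their shaping subspaces. Both subspaces contain $\ones$, so the first angle is zero and is attained by a constant vector. The second angle therefore takes the following form.

\begin{definition}[Second principal angle]
The angle $\theta_2=\theta_2(P^0,P^1)\in[0,\pi/2]$ is the smallest angle between unit vectors $u_0\in\Ucal_{P^0}\cap\ones^\perp$ and $u_1\in\Ucal_{P^1}\cap\ones^\perp$.
\end{definition}

\begin{lemma}\label{lem:angle}
For every $d\in\R^{\SA}$ there is $k\in\{0,1\}$ with $\dist(d,\Ucal_{P^k})\geq\sin(\theta_2/2)\dist(d,\ones)$.
\end{lemma}

\begin{proof}
The claim is trivial for constant $d$. Otherwise, subtract a constant and rescale, so that $d$ is a unit vector in $\ones^\perp$. Its projection onto $\Ucal_{P^k}$ stays in $\ones^\perp$, because $\ones\subseteq\Ucal_{P^k}$. Write this projection as $\cos(\alpha_k)u_k$, with $\alpha_k\in[0,\pi/2]$ and a unit vector $u_k\in\Ucal_{P^k}\cap\ones^\perp$. Then $\angle(d,u_k)=\alpha_k$ and $\dist(d,\Ucal_{P^k})=\sin\alpha_k$. By the triangle inequality for angles,\footnote{Apply Cauchy--Schwarz to the components of $u_0$ and $u_1$ orthogonal to $d$. This gives $\ip{u_0}{u_1}\geq\cos\alpha_0\cos\alpha_1-\sin\alpha_0\sin\alpha_1=\cos(\alpha_0+\alpha_1)$.}
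\[
\theta_2\leq\angle(u_0,u_1)\leq\alpha_0+\alpha_1.
\]
Hence $\alpha_k\geq\theta_2/2$ for some $k$.
\end{proof}

The main theorem now follows.

\begin{theorem}[{\citealp[Theorem~3.10]{sk24}}]\label{thm:global}
Consider two experts with $\theta_2>0$, under Assumptions~\ref{ass:steep}, \ref{ass:explore}, and~\ref{ass:regular}. Every $\rhat\in\Rcal$ satisfying \eqref{eq:fit} is $\varepsilon$-transferable to all $P\in\Delta_\Scal^{\SA}$, where
\[
\varepsilon=\frac{\epshat}{\eta\,\sigma_\Rcal\sin^2(\theta_2/2)}.
\]
\end{theorem}

\begin{proof}
Let $d=\rhat-\rE$ and choose $k$ by Lemma~\ref{lem:angle}. For every $P$,
\[
\SubOpt_P(\rE,\RL_P(\rhat))
\overset{(i)}{\leq}\frac{\dist(d,\ones)^2}{2\eta}
\overset{(ii)}{\leq}\frac{\dist(d,\Ucal_{P^k})^2}{2\eta\sin^2(\theta_2/2)}
\overset{(iii)}{\leq}\frac{\epshat}{\eta\,\sigma_\Rcal\sin^2(\theta_2/2)}.
\]
Step $(i)$ is Lemma~\ref{lem:parabolas}a) with $\ones\subseteq\Ucal_P$, step $(ii)$ is the choice of $k$, and step $(iii)$ combines \eqref{eq:sigma} with \eqref{eq:fit}.
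\end{proof}

The rest of this section records further consequences of the two lemmas. They are not needed for Theorem~\ref{thm:global}.

\paragraph{Unbounded rewards}
The quadratic bound \eqref{eq:sigma} cannot hold for all $r'\in\R^{\SA}$, since suboptimality grows at most linearly in $r'$. However, we can skip this bound and compare the two parabolas in Lemma~\ref{lem:parabolas} directly. To do so, we move the expert by a fixed multiple of the distance that the optimum moves in the new environment.

\begin{theorem}\label{thm:unbounded}
Consider two experts with $\lambda=\sin(\theta_2/2)>0$, under Assumptions~\ref{ass:steep}, \ref{ass:explore}, and~\ref{ass:regular}. Every $\rhat\in\R^{\SA}$ satisfying \eqref{eq:fit} is $\varepsilon$-transferable to all $P\in\Delta_\Scal^{\SA}$, where
\[
\varepsilon=\epshat\,\max\left\{\frac{L}{\eta\lambda^2},\ \frac{\sqrt2}{\rho\lambda}\right\}.
\]
\end{theorem}

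\begin{proof}
Let $\delta=\dist(\rhat-\rE,\ones)$ and $c=\min\{\eta\lambda/L,\ \rho/\sqrt2\}$. The distance $z$ between the probability vectors $\RL_P(\rhat)$ and $\RL_P(\rE)$ is at most $\sqrt2$. We may therefore apply Lemma~\ref{lem:parabolas}b) with $t=cz$ to the expert chosen by Lemma~\ref{lem:angle}. Using $Lc\leq\eta\lambda$ and then Lemma~\ref{lem:parabolas}a), we obtain
\[
\epshat\geq\lambda\delta cz-\frac L2c^2z^2\geq c\lambda\Big(\delta z-\frac\eta2z^2\Big)\geq c\lambda\,\SubOpt_P(\rE,\RL_P(\rhat)).\qedhere
\]
\end{proof}

Here we may take $\Rcal=\{\rE\}$ when choosing $\rho$ and $L$. The bound then does not depend on the class in which the learner searches.

\paragraph{Local transferability}
For one expert, the relevant quantity is the largest principal angle $\theta_{\max}(P^0,P)$. The cosines of the principal angles are the singular values of $\Pi_{\Ucal_P}$ restricted to $\Ucal_{P^0}$ \citep{bg73}. Thus $\sin\theta_{\max}(P^0,P)$ is the largest distance from a unit vector of $\Ucal_{P^0}$ to $\Ucal_P$.

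\begin{theorem}[{\citealp[Theorem~3.11]{sk24}}]\label{thm:local}
Consider one expert, under Assumptions~\ref{ass:steep}, \ref{ass:explore}, and~\ref{ass:regular}. Every $\rhat\in\Rcal$ satisfying \eqref{eq:fit} is $\varepsilon_P$-transferable to $P$, where
\[
\varepsilon_P=\frac2\eta\max\left\{\frac{2\epshat}{\sigma_\Rcal},\ D^2\sin^2\theta_{\max}(P^0,P)\right\}.
\]
\end{theorem}

\begin{proof}
Write $\rhat-\rE=x+y$ with $x\in\Ucal_{P^0}$ and $y\in\Ucal_{P^0}^\perp$. Then $\norm x\leq D$, and $\norm y^2\leq2\epshat/\sigma_\Rcal$ by \eqref{eq:sigma}. Hence
\[
\dist(\rhat-\rE,\Ucal_P)\leq D\sin\theta_{\max}(P^0,P)+\sqrt{2\epshat/\sigma_\Rcal}.
\]
Bound this sum by twice its larger term and apply Lemma~\ref{lem:parabolas}a).
\end{proof}

\paragraph{Regularizers}
Finally, we evaluate \eqref{eq:sigmavalue} for the Shannon regularizer $h(p)=\tau\sum_ap_a\log p_a$ and the Tsallis regularizer $h(p)=2\tau(1-\sum_a\sqrt{p_a})$, where $\tau>0$.

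\begin{proposition}\label{prop:explicit}
Let Assumption~\ref{ass:explore} hold, and let $\pimin>0$ be a lower bound on all action probabilities of the policies that are optimal for rewards in $\Rcal$ under the experts' laws. Put $\kappa=\tau$ in the Shannon case and $\kappa=\tau/\sqrt{\pimin}$ in the Tsallis case. Then Lemma~\ref{lem:parabolas}b) and \eqref{eq:sigma} hold for the experts' laws with
\[
\rho=\frac{\numin\pimin}{2},\qquad L=\frac\kappa\rho,\qquad\sigma_\Rcal=\frac{\numin\pimin}{2\max\{\kappa,D\}}.
\]
\end{proposition}

The computation is in Appendix~\ref{app:explicit}. For $\tau<D$, the Shannon and Tsallis values in the proof of \citet[Proposition~D.7c]{sk24} are, respectively,
\[
\frac{\numin\pimin}{2D|\Scal||\Acal|}\qquad\text{and}\qquad\frac{\numin\pimin^{3/2}}{2\sqrt2D|\Scal||\Acal|}.
\]
With the same $\pimin$, Proposition~\ref{prop:explicit} improves both by a factor of at least $|\Scal||\Acal|$.

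\section{Conclusion}
\paragraph{Summary}
We derived the transferability theorem of \citet{sk24} from one identity for the gain from a deviation and the triangle inequality for angles. The proof keeps the original assumptions and constant, and it needs neither duality nor an identifiability theorem. It also shows that the learned reward need not be bounded.

\paragraph{Limitations and future work}
We took a reward satisfying \eqref{eq:fit} as given and did not revisit the algorithm that finds one \citep[Section~4]{sk24}. As in the original theorem, the constants deteriorate when some state-action pairs are rarely visited, and we do not claim that they are optimal. Since \eqref{eq:gain} involves no norm, it may give sharper bounds in norms adapted to the experts' occupancy measures.

\appendix
\section{Positivity of optimal occupancy measures}\label{app:positive}
We verify the background fact \eqref{eq:positive}. The first half is the standard argument that a steep convex function has infinite slope at the boundary \citep[cf.][Lemma~26.2]{rock70}.

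\begin{proof}[Proof of \eqref{eq:positive}]
Let $\mu=\RL(r)$. By Assumption~\ref{ass:explore}, it suffices to show that $\pi^\mu>0$. Suppose that $p=\pi^\mu_s$ has a zero entry. Let $u$ be the uniform distribution on $\Acal$, and put $p_t=p+t(u-p)$ and $g_t=\nabla h(p_t)$ for small $t>0$. By Assumption~\ref{ass:steep}, $\norm{g_t}\to\infty$ as $t\downarrow0$. Choose a closed ball $B\subset\interior\Xcal$ with center $u$ and radius $b>0$. Evaluating the tangent plane of $h$ at $p_t$ in the point $u+bg_t/\norm{g_t}$ gives
\[
h(p_t)+(1-t)\ip{g_t}{u-p}+b\norm{g_t}\leq\max_Bh.
\]
The values $h(p_t)$ are bounded below, by the tangent plane at $u$. So $\ip{g_t}{u-p}\to-\infty$, and convexity yields
\[
\frac{h(p_t)-h(p)}{t}\leq\ip{g_t}{u-p}\longrightarrow-\infty.
\]

Now replace $p$ by $p_t$ in state $s$, and let $\mu^t$ be the occupancy measure of the new policy. Its state marginal is $\nu^t=(1-\gamma)(I-\gamma Q_t^\top)^{-1}\nu_0$, where the stochastic matrix $Q_t$ of state transitions is affine in $t$. Hence $\mu^t=\mu+O(t)$, and
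\[
J(r,\mu^t)-J(r,\mu)=-\nu^t(s)\big(h(p_t)-h(p)\big)+O(t).
\]
Since $\nu^t(s)\geq\numin$, this is positive for small $t$, contradicting the optimality of $\mu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}
\begin{proof}
Let $\mu=\RL_{P^k}(r)$ with $r\in\Rcal$, so that $\mu\geq\numin\pimin=2\rho$. By the proof of Lemma~\ref{lem:parabolas}b), it suffices to show $D_{\hb}(\mu+w,\mu)\leq\kappa\norm w^2/(2\rho)$ whenever $\norm w\leq\rho$.

Consider a point $\mu'$ on the segment from $\mu$ to $\mu+w$, with marginal $\nu'$ and policy $\pi'$. Entrywise, $\mu/2\leq\mu'\leq3\mu/2$, so $\mu'\geq\rho$ and $\pi'\geq\pimin/3$. The Hessian of $h$ at $p$ is $\diag(\tau/p_a)$ in the Shannon case and $\diag(\tau/(2p_a^{3/2}))$ in the Tsallis case. In both cases, $\nabla^2h(\pi'_s)\preceq\kappa\diag(1/\pi'_s)$. Put $m_s=\sum_aw(s,a)$ and $v_s=w(s,\cdot)-m_s\pi'_s$. The second derivative of $\hb$ at $\mu'$ in direction $w$ is
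\[
\sum_s\frac{\ip{v_s}{\nabla^2h(\pi'_s)v_s}}{\nu'(s)}
\leq\kappa\sum_s\left(\sum_a\frac{w(s,a)^2}{\mu'(s,a)}-\frac{m_s^2}{\nu'(s)}\right)
\leq\frac\kappa\rho\norm w^2.
\]
Taylor's theorem gives the required bound, and \eqref{eq:sigmavalue} gives the value of $\sigma_\Rcal$.
\end{proof}

\end{document}
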